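# Optimal Local Complexity Bounds for Transductive Learning with Large or Unbounded Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how far local-complexity bounds for transductive learning can be improved under the Bernstein condition. Let $m$ and $u$ be the training and test sizes, $n=m+u$, and $N=\min\{u,m\}$. Let $L\in[1,\infty]$ be the range of the loss in units of the Bernstein constant. At confidence $1-e^{-x}$, Yang's Sharper Transductive Local Complexity (STLC) bounds the excess risk by two fixed points plus a term of order $Lx/N$. We show that the optimal coefficient of $x/N$ has order $A/\log(eA)$, where $A=\min\{L,n/N\}$ for empirical risk minimization (ERM) and $A=\min\{L,n/u\}$ for the best learner. Thus the STLC rate is attainable without bounded losses if and only if $u\gtrsim m$, and ERM attains it if and only if $u\asymp m$. We also remove the STLC hypothesis on the squared loss class and find the resulting minimax rate jointly in the sample sizes, range, fixed point, and confidence level. The lower bounds use the absolute loss and convex classes, and the minimax ones hold against randomized improper learners. We give two applications. For sub-Gaussian and sub-exponential losses, a logarithmic confidence gap is unavoidable when the test set is small. For transductive kernel learning, the spectral bound extends to unbounded losses when $u\ge m$, but fails for a kernel of rank one when $u\ll m$.

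## 1 Introduction

In transductive learning, a fixed sample is split at random, and the labels of one part are used to predict those of the other. Fast rates for this problem come from adapting local Rademacher complexity [4] to sampling without replacement. The resulting bounds consist of a fixed point, which measures the class, and a confidence term.

Tolstikhin, Blanchard, and Kloft [3] gave the first such bounds. These contain factors that grow with the imbalance of the split. For example, their sub-Gaussian inequality leads to a confidence term of order $nx/N^2$. Yang [2] removed the imbalance factors for arbitrary $u,m$ at the cost of a logarithm, and then removed the logarithm [1]. If the Bernstein constant is one and the loss lies in $[0,L]$ with $L\ge1$, the proof of [1, Theorem 4.4] gives, with probability at least $1-3e^{-x}$,

$$
\textsf{Excess Risk of ERM}\ \lesssim\ r_{u,m}+r^*+\frac{Lx}{N}.\tag{1.1}
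$$

Each of the fixed points $r_{u,m}$ and $r^*$ must control both a localized loss class and the class of its squares.

The imbalance has disappeared from (1.1), but the bound is void for unbounded losses. An extension to sub-Gaussian, sub-exponential, or heavy-tailed losses is listed as open in [1]. It is natural to ask whether the factor $L$ comes from the proof, from ERM, or from the problem itself. To our knowledge, no lower bound addresses this question. The transductive lower bounds of [6] concern binary losses, and the results for unbounded losses in [13] concern linear prediction with a known design.

Our first result answers it. Under the hypotheses behind (1.1), with $L=\infty$ allowed,

$$
\textsf{Worst-Case Excess Risk}\ \asymp\ r^*+\frac{A}{\log(eA)}\cdot\frac xN,
\qquad
A=\begin{cases}\min\{L,n/N\}&\text{for ERM},\\ \min\{L,n/u\}&\text{for the best learner}.\end{cases}\tag{1.2}
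$$

Theorems 4.3 and 4.4 give the formal statement, including the parameter range of the lower bound. By (1.2), the imbalance factor of [3] and the range factor of [1] bound the same obstruction. ERM pays the smaller of the two, divided by its logarithm. A different learner avoids this cost when the training set is the smaller set. No learner avoids it when the test set is smaller.

Our second result drops the hypothesis on the squared class. We find the worst-case rate for ERM and for the best learner at every $x\ge6$ for which that rate is at most $1/8$. In expectation, it takes the form

$$
\textsf{Worst-Case Expected Excess Risk}\ \asymp\ r+\sqrt{Ar/N},\tag{1.3}
$$

where $r$ is the fixed point of the excess-loss class alone. Section 5 applies these results to light-tailed losses and to kernel learning.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\operatorname{Log}t=1+(\log t)_+$. The function $t/\operatorname{Log}t$ is nondecreasing. Clipping at level $\tau$ is $\operatorname{cl}_\tau(t)=\max\{-\tau,\min\{t,\tau\}\}$. For a class $\mathcal H$, put $\mathcal H^2=\{h^2:h\in\mathcal H\}$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants unless stated otherwise.

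## 2 Problem Setup of Transductive Learning

A *problem* consists of a full sample $((\mathbf x_i,y_i))_{i=1}^n$, a class $\mathcal F$ of real predictors, and a nonnegative loss $\ell$. Write $\ell_f(i)=\ell(f(\mathbf x_i),y_i)$. The test set $Z$ is a uniformly random $u$-subset of $[n]$, and the training set $\bar Z$ is its complement. We assume $N\ge2$.

For $h:[n]\to\mathbb R$, let $\mathcal L_n(h)$, $\mathcal L_m(h)$, and $\mathcal L_u(h)$ be its averages over $[n]$, $\bar Z$, and $Z$. Put $T_n(h)=\mathcal L_n(h^2)$.

A *learner* sees $\mathcal F$, $\ell$, all features, the split, and the training labels. It may be randomized, and its output $\hat f$ may be any vector of predictions. Its excess risk is

$$
\mathcal E(\hat f)=\mathcal L_u(\ell_{\hat f})-\inf_{f\in\mathcal F}\mathcal L_u(\ell_f).
$$

ERM returns a minimizer $\hat f_m$ of $\mathcal L_m(\ell_f)$ over $\mathcal F$. Statements about ERM assume that a minimizer exists, and they hold for every tie-breaking rule.

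## 3 Summary of Main Results

### 3.1 Basic Definitions

Let $S$ be the smaller of $Z$ and $\bar Z$, with $S=Z$ in case of a tie, and put

$$
Rh=\frac1N\sum_{i\in S}h(i)-\mathcal L_n(h).
$$

The corresponding deviation on the larger set equals $-\frac{N}{n-N}Rh$.

**Definition 3.1 (Complexities).** Let $p=N/n$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables. Define

$$
\mathfrak R(\mathcal H)=\max_{\eta=\pm1}\mathbb E\sup_{h\in\mathcal H}\eta Rh,
\qquad
\mathfrak B(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{i=1}^n(\xi_i-p)h(i).
$$

Thus $\mathfrak R$ is the largest of the four transductive complexities in [1]. The auxiliary quantity $\mathfrak B$ is bounded in terms of $\mathfrak R$ in Lemma A.1.

For a minimizer $f_n^*$ of $\mathcal L_n(\ell_f)$, set

$$
g_f=\ell_f-\ell_{f_n^*},\qquad \mathcal G=\{g_f:f\in\mathcal F\},\qquad \mathcal G_s=\{g\in\mathcal G:\mathcal L_n(g)\le s\}.
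$$

**Definition 3.2 (Problem classes).** Fix $L\in[1,\infty]$ and $r\ge1/N$. The class $\mathcal P_1=\mathcal P_1(L,r)$ consists of the problems satisfying (A1)–(A3) below. Its subclass $\mathcal P_2$ consists of those that also satisfy (A4).

- **(A1)** A minimizer $f_n^*$ exists, and $T_n(g)\le\mathcal L_n(g)$ for all $g\in\mathcal G$.
- **(A2)** $\ell_f(i)\le L$ for all $f\in\mathcal F$ and $i\in[n]$.
- **(A3)** $\mathfrak R(\mathcal G_s)\le\sqrt{rs}$ for all $s\ge r$.
- **(A4)** $\mathfrak R(\mathcal G_s^2)\le\sqrt{rs}$ for all $s\ge r$.

On $[r,\infty)$, the function $s\mapsto\sqrt{rs}$ is the largest sub-root function with fixed point $r$. Hence (A3) and (A4) together say that one may take $r^*=r$ in (1.1).

The constant one in (A1) is a normalization. If the Bernstein constant is $B\ge1$ and the range is $L_0$, divide the loss by $B$. Our upper bounds then apply with $L=\max\{1,L_0/B\}$ and are multiplied by $B$.

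### 3.2 Main Results

Define the two *effective ranges*

$$
A_N=\min\{L,n/N\},\qquad A_u=\min\{L,n/u\}.
$$

For $A\ge1$ and $x\ge1$, put $\Gamma=A\min\{1,x/(Nr)\}$ and

$$
\Phi_1(A)=\min\left\{re^{2x},\ r+\frac{Ax}{N\operatorname{Log}\Gamma}\right\},
\qquad
\Phi_2(A)=r+\frac{Ax}{N\operatorname{Log}A}.\tag{3.1}
$$

For $j=1,2$, the function $\Phi_j(A)$ is nondecreasing, $\Phi_j(A)/A$ is nonincreasing, and

$$
r+x/N\le\Phi_j(A)\le r+Ax/N.\tag{3.2}
$$

We prove that, at confidence $1-e^{-x}$, the worst-case excess risk over $\mathcal P_j$ has order $\Phi_j(A_N)$ for ERM and $\Phi_j(A_u)$ for the best learner. Table 1 shows the resulting confidence terms.

**Table 1.** Order of the confidence term over $\mathcal P_2$. The last two columns have matching lower bounds in the range of Theorem 4.4.

| Regime | STLC [1] | ERM | Best learner |
|---|---|---|---|
| $u\asymp m$, any $L$ | $Lx/m$ | $x/m$ | $x/m$ |
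| $u\ge m$, $L\le n/m$ | $Lx/m$ | $\dfrac{Lx}{m\operatorname{Log}L}$ | $x/m$ |
| $u\ge m$, $L=\infty$ | none | $\dfrac{nx}{m^2\log(n/m)}$ | $x/m$ |
| $u\le m$, $L\le n/u$ | $Lx/u$ | $\dfrac{Lx}{u\operatorname{Log}L}$ | $\dfrac{Lx}{u\operatorname{Log}L}$ |
| $u\le m$, $L=\infty$ | none | $\dfrac{nx}{u^2\log(n/u)}$ | $\dfrac{nx}{u^2\log(n/u)}$ |

## 4 Optimal Excess Risk Bounds for Generic Transductive Learning

We first prove a concentration inequality and localize it. We then derive the excess-risk bounds and show that they are attained. Complete proofs are in Appendix B.

### 4.1 Concentration Inequality Without a Bounded Range

**Theorem 4.1.** Let $\mathcal H$ be a nonempty class with $T_n(h)\le v$ and $|h|\le H_0$ for all $h\in\mathcal H$, where $H_0=\infty$ is allowed. For $a>0$, $C\ge e$, and $x>0$, put

$$
\Delta=\frac{Cv}{a}+\frac{nv}{Na}\mathbf 1\{a<H_0\}+\frac{ax}{N\log C}.
$$

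(i) With probability at least $1-e^{-x}$,

$$
\sup_{h\in\mathcal H}Rh\le2C\,\mathfrak B(\mathcal H)+2\Delta.
$$

(ii) With probability at least $1-2e^{-x}$,

$$
\sup_{h\in\mathcal H}Rh\le2e\,\mathfrak B(\mathcal H)+\frac Ca\,\mathfrak B(\mathcal H^2)+8\Delta.
$$

**Proof roadmap.** A coupling replaces $S$ by independent selectors. The parts of $h$ above $a$ sum to at most $nv/(4a)$ over the whole sample, so they can be bounded deterministically. For the rest, Lemma A.3 bounds an exponential moment of the supremum by an expected supremum. The parameter $C$ limits the exponential tilt of each selector.

### 4.2 Comparison with Earlier Bounds

Take $C=e$ in part (i). The choice $a=\max\{H_0,\sqrt{Nv/x}\}$ gives $\Delta\lesssim\sqrt{vx/N}+H_0x/N$, the Bernstein form of [1, Theorem 4.1]. The choice $a=\sqrt{nv/x}$ gives $\Delta\lesssim\sqrt{nvx}/N$, as in [3, Theorem 1]. Those two inequalities are centered at the exact expectation, whereas ours uses a multiple of it. This affects only constants after localization.

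The Bennett-type inequalities of [3, Theorem 2] and Polaczyk [5, Theorem 2.2] already gain a logarithm for bounded classes, in terms of expectations under sampling with replacement. Theorem 4.1 gives such a gain for unbounded classes too, and through Lemma A.1 it needs only transductive complexities.

Lemma A.3 is a version for biased selectors of an inequality of Augeri [7, Proposition 2.4], whose Gaussian form is due to Vitale [8]. It is also close to the Rademacher bound on transductive online regret in [12].

### 4.3 Localized Bounds and Excess Risk

Define the nonnegative random variables

$$
W=\sup_{g\in\mathcal G}\left\{|Rg|-\tfrac12\mathcal L_n(g)\right\},
\qquad
W'=\sup_{g\in\mathcal G}\left\{|R\operatorname{cl}_1(g)|-\tfrac12\mathcal L_n(g)\right\}.
$$

**Theorem 4.2 (Localized deviations).** Let $j\in\{1,2\}$ and $x\ge1$. For every problem in $\mathcal P_j$, each of the bounds

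$$
W\lesssim\Phi_j(A_N),\qquad W'\lesssim r+x/N
$$

holds with probability at least $1-e^{-x}$.

**Proof roadmap.** We rescale each excess loss according to its mean, as in [4, 1], and apply Theorem 4.1 with $a\asymp A_N$. Over $\mathcal P_1$, this gives $C^2r+A_Nx/(N\log C)$ for every $C\in[e,eA_N]$. The term $re^{2x}$ comes from Markov's inequality.

To use the bound on $W'$, we compare predictors through clipped loss differences. This min–max principle is taken from Audibert and Catoni [9]. Put

$$
\mathcal J(f)=\sup_{f'\in\mathcal F}\mathcal L_m\big(\operatorname{cl}_1(\ell_f-\ell_{f'})\big).
$$

If $u>m$, let $\tilde f$ be any member of $\mathcal F$ with $\mathcal J(\tilde f)\le\inf_{\mathcal F}\mathcal J+1/m$. If $u\le m$, let $\tilde f$ be any member whose training loss is within $1/m$ of the infimum. This learner does not use $L$, $r$, or $x$.

**Theorem 4.3 (Upper bounds).** Let $j\in\{1,2\}$ and $x\ge1$. For every problem in $\mathcal P_j$, each of the bounds

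$$
\mathcal E(\hat f_m)\lesssim\Phi_j(A_N),\qquad \mathcal E(\tilde f)\lesssim\Phi_j(A_u)
$$

holds with probability at least $1-e^{-x}$.

**Proof roadmap.** Empirical optimality gives $\mathcal E(\hat f_m)\le5W$. When $u>m$, the full-sample excess loss of $\tilde f$ is controlled by $W'$. The unclipped deviation $W$ then enters the test risk only with weight $m/u$, which cancels the factor $n/m$ in $A_N$.

### 4.4 Matching Lower Bounds

Call $A\ge1$ *admissible for $j=1$* if $x\ge6$ and $\Phi_1(A)\le1/8$. Call it *admissible for $j=2$* if

$$
x\ge10\operatorname{Log}A,\qquad nr\ge A^3,\qquad \Phi_2(A)\le1/8.
$$

For either effective range, the condition $nr\ge A^3$ holds whenever $Nr\ge A^2$ or $n/N\ge L^3$.

**Theorem 4.4 (Lower bounds).** There is an absolute constant $c>0$ such that the following hold for $j\in\{1,2\}$.

(i) If $A_u$ is admissible, then for every learner there is a problem in $\mathcal P_j$ with

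$$
\Pr\big[\mathcal E(\hat f)\ge c\,\Phi_j(A_u)\big]>e^{-x}.
$$

(ii) If $A_N$ is admissible, then for every ERM rule there is a problem in $\mathcal P_j$ with

$$
\Pr\big[\mathcal E(\hat f_m)\ge c\,\Phi_j(A_N)\big]>e^{-x}.
$$

All these problems use the absolute loss and a compact convex class. For $j=2$, one may also take $r_{u,m}=r$ in (1.1) for these problems.

**Proof roadmap.** We place labels $\pm a$, with $a\le A$, on a small block. A predictor can fit about $k$ of them, but then it pays $b\asymp ak/N$ at every other point. This penalty gives the Bernstein condition as long as $a\lesssim n/N$. It also keeps the fixed point small when $S$ rarely meets the block. Now suppose that $S$ contains $k$ points of the block. If $S$ is the training set, ERM fits them and pays the penalty. If $S$ is the test set, the test oracle fits them, while no learner can predict their signs. A classical construction with unobserved cells covers the remaining split sizes.

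That rare large values spoil empirical means is familiar from the inductive setting [10], where robust estimation repairs the damage. Part (i) shows that no repair is possible when these values fall in a small test set.

**Remark 4.5 (The role of the squared class).** Let $A$ and $N/A$ be large. Take $r=A/N$, and let $x$ be a large constant. Then $\Phi_1(A)\ge rx/\operatorname{Log}x$. Hence a bound of the form $O(r)+c'x/N$ over $\mathcal P_1$ needs $c'\gtrsim A$. Over $\mathcal P_2$, the coefficient $c'\asymp A/\operatorname{Log}A$ suffices. The squared-class hypothesis of [1] therefore saves a factor of order $\operatorname{Log}A$ in this coefficient.

**Corollary 4.6 (Expected excess risk).** Let $A=A_N$ for ERM and $A=A_u$ for the best learner. If $r+A/N\le1/48$, then the worst case of $\mathbb E[\mathcal E_+]$ over $\mathcal P_1$ has order $r+\sqrt{Ar/N}$.

The positive part matters only for improper learners.

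## 5 Applications

### 5.1 Sub-Gaussian and Sub-Exponential Losses

For $\alpha>0$, consider the tail condition

$$
\mathcal L_n\big(\exp(\ell_f^\alpha)\big)\le4\quad\text{for all }f\in\mathcal F.\tag{5.1}
$$

It implies the crude range bound $\ell_f\le(\log4n)^{1/\alpha}$. In the following regime, nothing more can be extracted from it.

**Theorem 5.1.** Suppose that $n\le N^2$ and $\max\{Nr,x\}\le\sqrt N$. Replace (A2) by (5.1), and set $L=(\log4n)^{1/\alpha}$. Then Theorems 4.3 and 4.4 remain true, with $c$ depending only on $\alpha$.

**Proof roadmap.** The large losses in our examples occupy at most a fraction $N^{-1/2}$ of the sample. Condition (5.1) therefore allows them to have order $(\log N)^{1/\alpha}$.

For example, take $n=u^2$, $r=1/u$, and $10\operatorname{Log}L\le x\le\sqrt u$, with $u$ large. Even under (A4), the minimax excess risk has order

$$
\frac{(\log u)^{1/\alpha}}{\log\log u}\cdot\frac xu.
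$$

So a logarithmic confidence gap, which [1] eliminated for bounded losses, is necessary for sub-Gaussian ($\alpha=2$) and sub-exponential ($\alpha=1$) losses.

### 5.2 Transductive Kernel Learning

Let $K$ be a positive semidefinite kernel, and let $\mathcal F$ be the unit RKHS ball in the span of $K(\cdot,\mathbf x_1),\dots,K(\cdot,\mathbf x_n)$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of the Gram matrix divided by $n$. Put

$$
r_K=\min_{1\le Q\le n}\left\{\frac QN+\sqrt{\frac1N\sum_{i>Q}\hat\lambda_i}\right\}.
$$

Assume (A2), that the loss is $1$-Lipschitz in the prediction, and that $T_n(f-f_n^*)\le\mathcal L_n(g_f)$ for all $f\in\mathcal F$. These are the hypotheses of [1, Theorem 5.2] with normalized constants, except that we allow $L=\infty$.

**Theorem 5.2.** (i) The problem belongs to $\mathcal P_1(L,16r_K)$. In particular, for $x\ge1$, with probability at least $1-e^{-x}$,

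$$
\mathcal E(\tilde f)\lesssim r_K+A_ux/N.
$$

For $u\ge m$, this has order $r_K+x/m$, with no bound on the loss or the kernel.

(ii) Suppose that $n\ge16u$, $x\ge10\operatorname{Log}A_u$, and $A_ux/(u\operatorname{Log}A_u)\le1/8$. There is a kernel of rank one, for which $r_K=1/u$, with the following property. For every learner, some labeling satisfies the hypotheses above with the absolute loss and gives

$$
\mathcal E(\hat f)\gtrsim\frac{A_ux}{u\operatorname{Log}A_u}
$$

with probability greater than $e^{-x}$.

**Proof roadmap.** The usual spectral estimate verifies (A3). Since (A4) is not needed, the range does not enter the spectral term. One of the two classes used for Theorem 4.4 is a line segment, and hence a ball for a kernel of rank one.

## 6 Conclusion

Under the Bernstein condition, the range of the loss affects transductive learning only up to a cap set by the split. The cap is $n/\min\{u,m\}$ for ERM and $n/u$ for the best learner. The STLC rate is therefore optimal when the range is comparable to the Bernstein constant. For larger ranges it improves to (3.1), and the minimax rate is no longer symmetric in the training and test sizes.

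## Appendix A: Mathematical Tools

Throughout, $p=N/n\le1/2$ and $q=1-p$. All classes are bounded subsets of $\mathbb R^n$, and the sample spaces are finite. By approximation, it suffices to prove the lemmas for finite classes.

**Lemma A.1 (Comparison of sampling schemes).** For every convex $F:\mathbb R^n\to\mathbb R$ and every class $\mathcal H$,

$$
\mathbb EF(\mathbf 1_S-p)\le\mathbb EF(2(\xi-p)),\tag{A.1}
$$

$$
\mathfrak B(\mathcal H)\le2\mathfrak R(\mathcal H)+N^{-1/2}\sup_{h\in\mathcal H}|\mathcal L_n(h)|.\tag{A.2}
$$

*Proof.* Take a uniform ordering of $[n]$ and an independent $V\sim\operatorname{Bin}(n,p)$. Let $S$ consist of the first $N$ indices, and let $\xi$ indicate the first $V$. Both have the required laws. Put

$$
\beta=\mathbb E(V-N)_+=\mathbb E(N-V)_+\le\tfrac12\sqrt{Nq}.
$$

Given $S$, the mean of $\xi_i$ is $1-\beta/N$ for $i\in S$ and $\beta/(n-N)$ otherwise. Therefore

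$$
\mathbb E[\xi-p\mid S]=\theta(\mathbf 1_S-p),\qquad \theta=1-\frac{\beta}{Nq}\ge\frac12,
$$

where we used $Nq\ge1$. Jensen's inequality gives $\mathbb EF(\mathbf 1_S-p)\le\mathbb EF((\xi-p)/\theta)$. The convex function $t\mapsto\mathbb EF(t(\xi-p))$ is minimized at zero, so it is nondecreasing for $t\ge0$. This proves (A.1).

Conditioning on $\xi$ instead gives

$$
\xi-\frac Vn=t_V\,\mathbb E[\mathbf 1_S-p\mid\xi],\qquad
t_V=\max\left\{\frac VN,\frac{n-V}{n-N}\right\}\le1+\frac{|V-N|}{N}.
$$

The set $S$ is independent of $V$, and $\mathbb Et_V\le2$. Hence Jensen's inequality gives $\mathbb E\sup_h\langle\xi-V/n,h\rangle\le2N\mathfrak R(\mathcal H)$. The remaining term is $(V/n-p)\sum_ih(i)=(V-N)\mathcal L_n(h)$, and $\mathbb E|V-N|\le\sqrt N$. This proves (A.2). ∎

**Lemma A.2 (Monotone contraction).** If $\phi$ is nondecreasing and $\gamma$-Lipschitz on an interval containing the values of $\mathcal H$, then $\mathfrak B(\phi\circ\mathcal H)\le\gamma\mathfrak B(\mathcal H)$.

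*Proof.* As in the usual contraction argument, we replace one coordinate at a time and condition on the others. It suffices to show, for a single selector $\xi$ and finitely many pairs $(t_j,c_j)$, that

$$
\mathbb E\max_j\{(\xi-p)\phi(t_j)+c_j\}\le\mathbb E\max_j\{\gamma(\xi-p)t_j+c_j\}.
$$

Let $(t_1,c_1)$ and $(t_0,c_0)$ attain the left maximum for $\xi=1$ and $\xi=0$. The left side equals $pq(\phi(t_1)-\phi(t_0))+pc_1+qc_0$. If $t_1\ge t_0$, use the Lipschitz bound and the same two choices on the right. Otherwise the left side is at most $\max\{c_0,c_1\}$, which is at most the right side because $\xi-p$ is centered. ∎

**Lemma A.3 (Exponential inequality for selectors).** Let $\Lambda(w)=\log(q+pe^w)$. Let $\varphi(w)=e^w-1$ for $w\ge0$ and $\varphi(w)=2w$ for $w<0$. For every nonempty bounded $\mathcal W\subset\mathbb R^n$,

$$
\log\mathbb E\exp\sup_{w\in\mathcal W}\sum_{i=1}^n\big(\xi_iw_i-\Lambda(w_i)\big)\le N\,\mathfrak B(\varphi\circ\mathcal W).
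$$

*Proof. Step 1. One coordinate.* We claim that, for finitely many real pairs $(w_j,c_j)$,

$$
\log\mathbb E\exp\max_j\{\xi w_j-\Lambda(w_j)+c_j\}\le\mathbb E\max_j\{(\xi-p)\varphi(w_j)+c_j\}.\tag{A.3}
$$

Put $\pi(w)=pe^w/(q+pe^w)$. Considering $w>0$ and $w<0$ separately, and using $q\ge1/2$, we have

$$
(\log\pi)'=1-\pi\le q\varphi',\qquad -(\log(1-\pi))'=\pi\le p\varphi'.\tag{A.4}
$$

Let $(w_1,c_1)$ and $(w_0,c_0)$ attain the left maximum in (A.3) for $\xi=1$ and $\xi=0$. Write $\pi_j=\pi(w_j)$ and $z=c_1-c_0$. Maximality gives

$$
z_-:=\log\frac{\pi_0}{\pi_1}\le z\le\log\frac{1-\pi_0}{1-\pi_1}=:z^+.
$$

Since $z^+-z_-=w_1-w_0$, we have $w_1\ge w_0$. Put $d=\varphi(w_1)-\varphi(w_0)$. Integrating (A.4) gives $-z_-\le qd$ and $z^+\le pd$.

The left side of (A.3) equals $c_0+\log(\pi_1e^z+1-\pi_0)$. The right side is at least $c_0+pqd+pz$. The function

$$
z\mapsto\log(\pi_1e^z+1-\pi_0)-pz
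$$

is convex. It equals $-pz_-$ at $z_-$ and $qz^+$ at $z^+$. Both values are at most $pqd$, which proves (A.3).

*Step 2. Tensorization.* For $0\le k\le n$, define

$$
Y_k=\max_{w\in\mathcal W}\Big\{\sum_{i\le k}(\xi_i-p)\varphi(w_i)+\sum_{i>k}\big(\xi_iw_i-\Lambda(w_i)\big)\Big\},
\qquad G_k=\mathbb E_{\le k}\log\mathbb E_{>k}e^{Y_k}.
$$

The subscripts on $\mathbb E$ indicate which selectors are averaged. By (A.3) and the convexity of $Y\mapsto\log\mathbb E_{>k}e^Y$,

$$
G_{k-1}\le\mathbb E_{<k}\log\mathbb E_{>k}\exp(\mathbb E_kY_k)\le G_k.
$$

The lemma is the resulting inequality $G_0\le G_n$. ∎

## Appendix B: Detailed Proofs

### B.1 Proof of Theorem 4.1

*Step 1. A common estimate.* Put $\lambda=(\log C)/a$ and $w_h=\lambda\min\{h,a\}$. Then $w_h\le\log C$ and $|w_h|\le\lambda|h|$. At each coordinate,

$$
\lambda(\xi-p)h\le\big[\xi w_h-\Lambda(w_h)\big]+\big[\Lambda(w_h)-pw_h\big]+\lambda(h-a)_+.
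$$

Since $(e^w-1-w)/w^2$ is increasing,

$$
\Lambda(w_h)-pw_h\le p(e^{w_h}-1-w_h)\le\frac{pCw_h^2}{(\log C)^2}\le\frac{pCh^2}{a^2}.
$$

Also, $(h-a)_+\le\mathbf 1\{a<H_0\}h^2/(4a)$. Write $\mathfrak b=\mathfrak B(\{\varphi(w_h):h\in\mathcal H\})$. Apply (A.1) to $F(z)=\exp(\frac\lambda2\sup_h\langle z,h\rangle)$. Summing the estimates above and using Lemma A.3, we get

$$
\log\mathbb E\exp\Big(\frac{\lambda N}2\sup_hRh\Big)\le N\mathfrak b+\frac{NCv}{a^2}+\frac{\lambda nv}{4a}\mathbf 1\{a<H_0\}.
$$

By Markov's inequality and $\log C\ge1$, with probability at least $1-e^{-x}$,

$$
\sup_hRh\le2\mathfrak b/\lambda+2\Delta.\tag{B.1}
$$

*Step 2. Part (i).* The map $t\mapsto\varphi(\lambda\min\{t,a\})$ is nondecreasing and $C\lambda$-Lipschitz. Lemma A.2 gives $\mathfrak b\le C\lambda\mathfrak B(\mathcal H)$, and (i) follows.

*Step 3. Part (ii).* Put $\tau=a/C$ and $\chi_h=(|h|-\tau)_+$. Since $|h-\operatorname{cl}_\tau(h)|=\chi_h\le h^2/(4\tau)$,

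$$
Rh\le R\operatorname{cl}_\tau(h)+R\chi_h+\frac{Cv}{2a}.\tag{B.2}
$$

Apply (i) to the clipped class, with $(a,C,H_0)$ replaced by $(\tau,e,\tau)$. By Lemma A.2, with probability at least $1-e^{-x}$,

$$
\sup_hR\operatorname{cl}_\tau(h)\le2e\,\mathfrak B(\mathcal H)+\frac{2eCv}{a}+\frac{2ax}{CN}.
$$

Next apply (B.1) to the class $\{\chi_h:h\in\mathcal H\}$. Its transformed functions are $\phi(h^2)$, where

$$
\phi(z)=\exp\big(\lambda\min\{(\sqrt z-\tau)_+,a\}\big)-1.
$$

Convexity gives $e^{\lambda t}\le1+t/\tau$ for $t\in[0,a]$. Hence, on the interval where $\phi$ increases,

$$
\phi'(z)=\frac{\lambda e^{\lambda(\sqrt z-\tau)}}{2\sqrt z}\le\frac{\lambda}{2\tau}.
$$

By Lemma A.2, with probability at least $1-e^{-x}$,

$$
\sup_hR\chi_h\le\frac Ca\mathfrak B(\mathcal H^2)+2\Delta.
$$

Substitute both bounds in (B.2), and use $2e+2+\frac12<8$. ∎

### B.2 Proof of Theorem 4.2

Write $A=A_N$.

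*Step 1. Rescale the class.* By (A1), $\mathcal L_n(g)^2\le T_n(g)\le\mathcal L_n(g)$, so $0\le\mathcal L_n(g)\le1$. Thus $\mathcal L_n(g^2)\le\mathcal L_n(g)\le\sqrt t$ on $\mathcal G_t$. For $t\ge r\ge1/N$, (A.2) and (A3) give

$$
\mathfrak B(\pm\mathcal G_t)\le3\sqrt{rt}.
$$

The same bound holds for $\pm\operatorname{cl}_1(\mathcal G_t)$ by Lemma A.2. Under (A4), it also holds for $\mathcal G_t^2$.

Fix $s\ge r$. Let $\omega(g)$ be the least of $1,4,4^2,\dots$ with $\mathcal L_n(g)\le s\,\omega(g)$, and put $\mathcal H=\{g/\omega(g):g\in\mathcal G\}$. Its members satisfy $T_n(h)\le s$ and $|h|\le L$. Each $\mathcal G_t$ contains zero, so a supremum over all scales is at most the sum of the suprema at each scale. This gives

$$
\mathfrak B(\pm\mathcal H)\le\sum_{k\ge0}4^{-k}\cdot3\sqrt{4^krs}=6\sqrt{rs}.\tag{B.3}
$$

Under (A4), we likewise have $\mathfrak B(\mathcal H^2)\le6\sqrt{rs}$. Since $s\,\omega(g)\le s+4\mathcal L_n(g)$,

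$$
\sup_{h\in\mathcal H}|Rh|\le s/8\quad\Longrightarrow\quad W\le s/8.\tag{B.4}
$$

*Step 2. Apply concentration.* Take $a=500A$, $v=s$, $H_0=L$, and $C\in[e,eA]$. If $a<L$, then $A=n/N$. So in every case the first two terms of $8\Delta$ sum to at most $8(e+1)s/500\le s/16$.

Apply Theorem 4.1(i) to $\mathcal H$ and $-\mathcal H$, with $x+\log4\le3x$ in place of $x$. With probability at least $1-e^{-x}$,

$$
\sup_{h\in\mathcal H}|Rh|\le12C\sqrt{rs}+\frac s{16}+\frac{12000Ax}{N\log C}.\tag{B.5}
$$

Choose $s$ to be a sufficiently large absolute multiple of $C^2r+Ax/(N\log C)$. Then (B.4) gives

$$
W\lesssim C^2r+\frac{Ax}{N\log C}.\tag{B.6}
$$

Under (A4), use Theorem 4.1(ii) with $C=eA$ instead. This replaces $12C\sqrt{rs}$ in (B.5) by $33\sqrt{rs}$, and gives $W\lesssim\Phi_2(A)$.

For $W'$, repeat the proof of (B.6) for the class $\{\operatorname{cl}_1(g)/\omega(g)\}$, with $H_0=1$, $a=500$, and $C=e$. This gives $W'\lesssim r+x/N$.

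*Step 3. Obtain $\Phi_1$.* In (B.6), take $C=e\max\{1,\Gamma\}^{1/4}$. Then $C\in[e,eA]$ and $\log C\ge\frac14\operatorname{Log}\Gamma$. If $\Gamma\le1$, then $C^2r=e^2r$. Otherwise, $\operatorname{Log}\Gamma\le2\sqrt\Gamma$ and $r\Gamma\le Ax/N$ give

$$
C^2r=e^2r\sqrt\Gamma\le\frac{2e^2Ax}{N\operatorname{Log}\Gamma}.
$$

This yields the second entry of the minimum in (3.1).

For the first entry, (A.1) and (B.3) give $\mathbb E\sup_{\mathcal H}|Rh|\le24\sqrt{rs}$. By (B.4) and Markov's inequality, $\Pr[W>s/8]\le192\sqrt{r/s}$. Take $s=192^2re^{2x}$. The two entries are deterministic, so we may use whichever is smaller. ∎

### B.3 Proof of Theorem 4.3

For every $g\in\mathcal G$, both $\mathcal L_m(g)$ and $\mathcal L_u(g)$ lie in

$$
\left[\tfrac12\mathcal L_n(g)-W,\ \tfrac32\mathcal L_n(g)+W\right].
$$

In particular, $\inf_{g\in\mathcal G}\mathcal L_u(g)\ge-W$. If $\mathcal L_m(g_f)\le\varepsilon$, then $\mathcal L_n(g_f)\le2W+2\varepsilon$, and therefore $\mathcal E(f)\le5W+3\varepsilon$. With $\varepsilon=0$, this proves the bound for ERM. With $\varepsilon=1/m\le r$, it proves the bound for $\tilde f$ when $u\le m$, since then $A_u=A_N$.

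Now let $u>m$, so that $S=\bar Z$. The inequality $|g-\operatorname{cl}_1(g)|\le g^2/4$ and (A1) give $\mathcal L_n(\operatorname{cl}_1(g))\ge\frac34\mathcal L_n(g)$. Hence

$$
\mathcal L_m(\operatorname{cl}_1(g))\ge\tfrac14\mathcal L_n(g)-W'\qquad(g\in\mathcal G).
$$

Clipping is odd, so $\mathcal J(f_n^*)\le W'$. It follows that

$$
\tfrac14\mathcal L_n(g_{\tilde f})-W'\le\mathcal J(\tilde f)\le W'+\frac1m.
$$

For every $g\in\mathcal G$, we also have

$$
|\mathcal L_u(g)-\mathcal L_n(g)|=\frac mu|Rg|\le\tfrac12\mathcal L_n(g)+\frac muW.
$$

Combining the last two displays gives

$$
\mathcal E(\tilde f)\le12W'+\frac6m+\frac{2m}uW.
$$

Apply both bounds of Theorem 4.2 with $2x$ in place of $x$. By (3.2), with probability at least $1-2e^{-2x}\ge1-e^{-x}$, we have $W'\lesssim r+x/m$ and $W\lesssim r+nx/m^2$. Since $n\le2u$, we conclude that $\mathcal E(\tilde f)\lesssim r+x/m\le\Phi_j(A_u)$. ∎

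### B.4 Proof of Theorem 4.4

We use the features $\mathbf x_i=i$ and the loss $\ell(t,y)=|t-y|$. Three observations are used repeatedly.

First, the variance formula for sampling without replacement gives $\mathbb E(Rh)^2\le T_n(h)/N$.

Second, we bound the complexities of the larger class

$$
\mathcal D_s=\{g-g':g,g'\in\mathcal G_s\}\supseteq\mathcal G_s.
$$

The fixed point $r_{u,m}$ of [1] is defined through the loss differences $h$ with $\inf_{h=g-g'}2(\mathcal L_n(g)+\mathcal L_n(g'))\le s$, and through their squares. All these $h$ lie in $\mathcal D_s$. So the bound $\sqrt{rs}$ for $\mathcal D_s$ and $\mathcal D_s^2$ allows $r_{u,m}=r^*=r$.

Third, dividing all labels and predictors by $c_*\ge1$ divides the Bernstein constant, the range, and the excess risk by $c_*$. It replaces $\mathcal D_s$ by $\mathcal D_{c_*s}/c_*$. Hence a bound $\sqrt{\rho s}$ on $\mathfrak R(\mathcal D_s)$ or $\mathfrak R(\mathcal D_s^2)$, valid for all $s>0$, becomes $\sqrt{\rho s/c_*}$ or better. It is therefore enough to verify the hypotheses up to absolute factors.

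The first lemma is the classical argument with unobserved points [11, 6]. We include it to verify the fixed points.

**Lemma B.1.** Suppose that $n\le16u$, $x\ge6$, and $r+x/N\le1/8$. For every learner, some problem in $\mathcal P_2(1,r)$ gives $\mathcal E\gtrsim r+x/N$ with probability greater than $e^{-x}$.

*Proof.* Take $d\le Nr$ disjoint cells of size $t$. Let $\mathcal F$ consist of the $[0,1]$-valued functions that are constant on each cell and zero elsewhere. Give each cell an independent uniform label in $\{0,1\}$, and label all other points zero.

Each labeling is realizable and satisfies (A1) and (A2). Both $\mathcal D_s$ and $\mathcal D_s^2$ lie in the span of the cell indicators, and their members satisfy $T_n(h)\le2s$. Expand in an orthonormal basis of this span and apply Cauchy–Schwarz. Both complexities are then at most $\sqrt{2sd/N}\le\sqrt{2rs}$.

Call a cell *hidden* if it is contained in $Z$. For $t\le u/2$, a given cell is hidden with probability

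$$
\prod_{i=0}^{t-1}\frac{u-i}{n-i}\ge\left(1+\frac{2m}u\right)^{-t}\ge e^{-2tm/u}.\tag{B.7}
$$

The learner's predictions are independent of the label of a hidden cell. So, with conditional probability at least $1/2$, its total loss on that cell is at least $t/2$. Note that $N\ge8$ and $m\le15N$.

For the term $r$, take $d=\lfloor Nr\rfloor$ and $t=\lceil u/m\rceil$, so that $dt\le n$. If $u\le m$, a cell is hidden with probability $u/n\ge1/16$. If $u>m$, then $t\le2u/m\le u/2$, and (B.7) applies. In both cases the probability is at least $e^{-4}$.

Let $Y\le d$ count the hidden cells with loss at least $t/2$. Then $\mathbb EY\ge e^{-4}d/2$, so

$$
\Pr[Y\ge e^{-4}d/4]\ge e^{-4}/4>e^{-6}.
$$

On this event, $\mathcal E\ge Yt/(2u)\gtrsim r$. This proves the lemma when $x<60$.

For $x\ge60$, also consider $d=1$ and $t=\lfloor xu/(4m)\rfloor\in[1,u/2]$. With probability at least $e^{-x/2}/2>e^{-x}$, we have $\mathcal E\ge t/(2u)\gtrsim x/N$. Use whichever construction gives the larger bound. Averaging over the labels yields a fixed labeling with the stated property. ∎

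**The block problems.** Put $\kappa=n/N$, and assume $\kappa\ge16$. Choose integers $k,J$ and a height $a$ with

$$
1\le k\le N/8,\qquad k\le J\le\kappa k,\qquad 0<a\le A_N.
$$

Define

$$
I=[J],\qquad b=\frac{ak}{4N},\qquad \delta=\frac{J}{\kappa k},
$$

and assume $b\le1$. Then $b\le a$, $J/n\le1/8$, and $aJ/n=4b\delta$. The labels are $y_i\in\{-a,a\}$ on $I$ and $y_i=0$ elsewhere.

For $\sigma\in[-1,1]^I$, let $f_\sigma$ equal $a\sigma_i$ on $I$ and $b$ elsewhere. We use two compact convex classes, each with a parameter $\rho$.

- The *sparse class* is $\{\theta f_\sigma:0\le\theta\le1,\ \|\sigma\|_\infty\le1,\ \|\sigma\|_1\le k\}$. Put $\rho=b\delta^2$.
- The *line class* is $\{\theta f_{\mathbf 1}:-1\le\theta\le1\}$. Put $\rho=a\delta/N$. For this class we also require $\delta\le\min\{1/16,1/a\}$.

Finally, let $X=|S\cap I|$, and let $E$ be the event $\{k/2\le X\le k\}$.

**Lemma B.2.** Suppose that $\rho\le4r$. After rescaling by an absolute constant, the following hold for either class.

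(a) Every labeling gives a problem in $\mathcal P_1(L,r)$. If also $a^2\rho\le4r$, the problem is in $\mathcal P_2(L,r)$ and allows $r_{u,m}=r$.

(b) Consider any learner if $S=Z$, and any ERM rule if $S=\bar Z$. For some labeling, $\mathcal E\gtrsim b$ with probability at least $(\delta/24)^k$. For the sparse class, this probability is also at least $\Pr[E]/2$.

*Proof. Step 1. The Bernstein condition.* The loss of any member of the class, minus the loss of the zero predictor, has the form $\theta g_\sigma$ with $0\le\theta\le1$. Here

$$
g_\sigma(i)=\begin{cases}-\sigma_iy_i,&i\in I,\\ b,&i\notin I,\end{cases}
$$

and $\sigma=\pm\mathbf 1$ for the line class.

The quantity $a\|\sigma\|_1/n$ is at most $4b/\kappa$ for the sparse class and equals $4b\delta$ for the line class. In both cases, it is at most $\min\{b/4,4b/a\}$. Therefore

$$
\mathcal L_n(g_\sigma)\ge\frac{7b}8-\frac b4\ge\frac b2,\qquad
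T_n(g_\sigma)\le b^2+\frac{a^2\|\sigma\|_1}n\le5b.\tag{B.8}
$$

Thus $f_n^*=0$, and the Bernstein constant is at most $10$. All losses are at most $2a\le2L$.

*Step 2. The complexities.* By (B.8), every member $\theta g_\sigma$ of $\mathcal G_s$ has

$$
\theta\le\theta_s:=\min\{1,2s/b\}\le\sqrt{2s/b}.
$$

If a function $h$ is constant outside $I$ and $|h|\le M$, then $|Rh|\le2M(X/N+J/n)$. The right side has mean $4MJ/n$. For the sparse class, apply this with $M=2a\theta_s$ to $\mathcal D_s$, and with $M=4a^2\theta_s$ to $\mathcal D_s^2$.

For the line class, each $h\in\mathcal D_s$ equals $t_1b\mathbf 1_{I^c}+t_2y$, where $y$ is the label vector, $|t_1|\le\theta_s$, and $|t_2|\le2\theta_s$. Hence

$$
|Rh|\le\theta_s\big(b|R\mathbf 1_I|+2|Ry|\big),\qquad |R(h^2)|\le4a^2\theta_s|R\mathbf 1_I|.
$$

Here $\mathbb E|R\mathbf 1_I|\le\sqrt{J/(nN)}$ and $\mathbb E|Ry|\le a\sqrt{J/(nN)}$.

Substituting $aJ/n=4b\delta$ gives, for both classes and all $s>0$,

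$$
\mathfrak R(\mathcal D_s)\lesssim\sqrt{\rho s},\qquad \mathfrak R(\mathcal D_s^2)\lesssim\sqrt{a^2\rho s}.
$$

Together with Step 1 and rescaling, this proves (a).

*Step 3. The probability of $E$.* Write $(t)_k$ for the falling factorial. Then

$$
\begin{aligned}
\Pr[X=k]&=\binom Jk\frac{(N)_k}{(n)_k}\frac{(n-N)_{J-k}}{(n-k)_{J-k}}\\
&\ge(\delta\kappa)^k\left(\frac7{8\kappa}\right)^k\left(1-\frac8{7\kappa}\right)^J
\ge\left(\tfrac78e^{-16/7}\delta\right)^k\ge\left(\frac\delta{12}\right)^k.
\end{aligned}
$$

We used $k\le N/8$, $J\le n/8$, $J\le\kappa k$, and $1-t\ge e^{-2t}$ on $[0,1/2]$. In particular, $\Pr[E]\ge(\delta/12)^k$.

*Step 4. A small test set.* Let $S=Z$, and give the labels on $I$ independent uniform signs. Condition on a split in $E$, the training labels, and the learner's randomness. The predictions are now fixed, while the $X$ signs on $Z\cap I$ remain uniform.

The learner's total losses on $Z\cap I$ under two opposite sign patterns sum to at least $2aX$. So at least one pattern in each opposite pair gives test loss at least $aX/N\ge2b$.

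For every pattern, the sparse class contains a predictor that fits $Z\cap I$ exactly and has test loss at most $b$. Hence $\mathcal E\ge b$ with conditional probability at least $1/2$. The line class contains such a predictor for each of the two constant patterns. Hence, for that class, $\mathcal E\ge b$ with conditional probability at least $2^{-k}$. Averaging over the labels and using Step 3 proves (b) in this case.

*Step 5. A small training set.* Let $S=\bar Z$, and set all labels on $I$ equal to $a$. On $E$, some permitted $\sigma$ satisfies $\mathcal L_m(g_\sigma)\le b-aX/N<0$. The excess loss $\theta g_{\sigma'}$ of any empirical minimizer therefore has negative training mean, and minimality forces $\theta=1$. Since $\mathcal L_n$ is a convex combination of $\mathcal L_m$ and $\mathcal L_u$, (B.8) gives

$$
\mathcal E(\hat f_m)\ge\mathcal L_u(g_{\sigma'})\ge\mathcal L_n(g_{\sigma'})\ge b/2.
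$$

This holds on all of $E$, which completes the proof of (b). ∎

*Proof of Theorem 4.4.* In part (i), suppose first that $n\le16u$. Then $A_u\le16$, and Lemma B.1 with (3.2) gives the result. The same argument proves part (ii) when $n\le16N$.

In all remaining cases, $\kappa>16$, the relevant effective range is $A=A_N$, and Lemma B.2(b) applies to the learner in question. It remains to choose the parameters. Admissibility and (3.2) give $Nr\le N/8$ and $x\le N/8$. Every choice below has $k\le\max\{Nr,x\}$, so $k\le N/8$.

**The case $j=1$.** Write $\Phi=\Phi_1(A)$ and $U=Ax/(N\operatorname{Log}\Gamma)$.

*Case 1: $\Phi\le100A/N$.* Use the sparse class with

$$
k=1,\qquad a=N\Phi/100,\qquad J=\lceil25e^{-x}\kappa\rceil.
$$

Then $a\le A$, $b=\Phi/400$, and $J\le\kappa$ because $x\ge6$. Using $\Phi\le re^{2x}$ and $b\le\kappa/(4N)$, we get

$$
\rho\le2b\big(625e^{-2x}+\kappa^{-2}\big)\le4r.
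$$

The probability in Lemma B.2 is at least $\delta/24>e^{-x}$.

*Case 2: $\Phi>100A/N$ and $\Gamma<1$.* Here $Ax<Nr$, so $\Phi\le2r$ and $Nr>50$. Use the sparse class with

$$
k=\lfloor Nr\rfloor,\qquad a=1,\qquad J=\lceil3\kappa k/4\rceil.
$$

Then $r/8\le b\le r/4$ and $\rho\le r$. Also, $\mathbb EX\in[3k/4,\,3k/4+1/16]$ and $\operatorname{Var}X\le k$. Chebyshev's inequality gives $\Pr[E^c]\le25/k\le1/2$. The probability in Lemma B.2 is at least $1/4>e^{-x}$.

*Case 3: $\Phi>100A/N$ and $\Gamma\ge1$.* Here $r\le Ax/(N\Gamma)\le U$, so $\Phi\le2U$ and $x>50\operatorname{Log}\Gamma$. Choose

$$
k=\left\lfloor\frac{x}{10\operatorname{Log}\Gamma}\right\rfloor,\qquad
J=\max\left\{k,\left\lfloor\frac{\kappa k}{16\Gamma}\right\rfloor\right\},\qquad
a=\frac{N\Phi}{40k}.\tag{B.9}
$$

Since $k\ge x/(20\operatorname{Log}\Gamma)$, we have $a\le A$. Moreover, $b=\Phi/160$. Since $\Gamma\le A\le\kappa$,

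$$
\frac1{32\Gamma}\le\delta\le\min\left\{\frac1{16},\frac1\Gamma\right\},
\qquad
\left(\frac\delta{24}\right)^k\ge e^{-7k\operatorname{Log}\Gamma}>e^{-x}.\tag{B.10}
$$

If $x\le Nr$, then $\Gamma=Ax/(Nr)$. Use the sparse class, for which $\rho\le b/\Gamma\le U/\Gamma\le r$. If $x>Nr$, then $\Gamma=A$ and $a\delta\le1$. Use the line class, for which $\rho\le1/N\le r$.

In each case $b\gtrsim\Phi$, so Lemma B.2 proves the claim.

**The case $j=2$.** Write $\Phi=\Phi_2(A)=r+U$, where now $U=Ax/(N\operatorname{Log}A)\ge10/N$. If $r\ge U$ and $Nr\ge50$, use the construction of Case 2. It has $a=1$, so it lies in $\mathcal P_2$, and it has $b\gtrsim r\ge\Phi/2$.

Otherwise $\Phi\le6U$. Use the line class with

$$
k=\left\lfloor\frac{x}{10\operatorname{Log}A}\right\rfloor,\qquad
J=\max\left\{k,\left\lfloor\frac{\kappa k}{16A^3}\right\rfloor\right\},\qquad
a=\frac{N\Phi}{120k}.
$$

Then $k\ge1$, $a\le A$, $b=\Phi/480$, and

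$$
\frac1{32A^3}\le\delta\le\max\left\{\frac1\kappa,\frac1{16A^3}\right\}\le\min\left\{\frac1{16},\frac1a\right\}.
$$

Hence $\rho\le1/N\le r$. By admissibility,

$$
a^2\rho=\frac{a^3\delta}N\le\max\left\{\frac{A^3}n,\frac1N\right\}\le r.
$$

Finally, $(\delta/24)^k\ge e^{-7k\operatorname{Log}A}>e^{-x}$. Lemma B.2 completes the proof. ∎

### B.5 Proof of Corollary 4.6

Put $x_*=\frac12\big(\log\frac A{Nr}\big)_+$, so that $re^{x_*}=\max\{r,\sqrt{Ar/N}\}$.

For the upper bound, let $\mathsf Q_x$ be the $(1-e^{-x})$-quantile of the excess risk of $\hat f_m$ or $\tilde f$. Then $\mathbb E\mathcal E=\int_0^\infty\mathsf Q_xe^{-x}\,dx$. By Theorem 4.3 and monotonicity of quantiles, $\mathsf Q_x\lesssim re^{2x}$ for all $x>0$. So the integral over $x\le x_*+1$ is $O(re^{x_*})$.

For larger $x$, we have $\Gamma\ge A/(Nr)$, and hence $\operatorname{Log}\Gamma\ge1+2x_*$. Also, $A/N\le re^{2x_*}$. The rest of the integral is therefore at most a constant times

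$$
r+\frac{re^{2x_*}}{1+2x_*}\int_{x_*}^\infty xe^{-x}\,dx\le2re^{x_*}.
$$

For the lower bound, apply Theorem 4.4 at $x=\max\{6,x_*\}$ to get $\mathbb E\mathcal E_+\gtrsim e^{-x}\Phi_1(A)$. If $x_*\le6$, then $r\le\Phi_1(A)\le r+6A/N\le1/8$. If $x_*>6$, then $\Gamma\le xe^{2x}$, so $\operatorname{Log}\Gamma\le3x$ and $A/(3N)\le\Phi_1(A)\le A/N$. In both cases $A$ is admissible and $e^{-x}\Phi_1(A)\gtrsim re^{x_*}$. ∎

### B.6 Proof of Theorem 5.1

Condition (5.1) implies (A2) with the stated $L$, which gives the upper bounds.

For the lower bounds, admissibility implies $N\ge8$. Put $L'=(\frac12\log N)^{1/\alpha}$. Then $1\le L'\le L\le6^{1/\alpha}L'$. Apply Theorem 4.4 with $L'$ in place of $L$. By the monotonicity properties in Section 3.2, admissibility is preserved and the rate decreases by at most a factor $6^{1/\alpha}$.

It remains to check (5.1) for the resulting problems. In Lemma B.1, all losses are at most one. In the block problems, they are at most one outside $I$ and at most $L'$ on $I$. Moreover, $J/n\le k/N\le N^{-1/2}$. Hence

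$$
\mathcal L_n\big(\exp(\ell_f^\alpha)\big)\le e+N^{-1/2}\exp\big((L')^\alpha\big)=e+1<4.\qquad∎
$$

### B.7 Proof of Theorem 5.2

(i) The Lipschitz condition gives $T_n(g_f)\le T_n(f-f_n^*)\le\mathcal L_n(g_f)$. The class is compact, so $f_n^*$ exists and (A1) holds.

Let $\mathfrak R^{\rm ind}(\mathcal H)=\mathbb E\sup_hN^{-1}\sum_{i=1}^N\varepsilon_ih(Y_i)$, where the $\varepsilon_i$ are independent uniform signs and the $Y_i$ are independent uniform indices in $[n]$. We use three standard facts, all stated in [1, Appendices A and C.6].

- $\mathfrak R(\mathcal H)\le2\mathfrak R^{\rm ind}(\mathcal H)$.
- Coordinatewise $1$-Lipschitz maps that fix zero do not increase $\mathfrak R^{\rm ind}$.
- For the functions in the kernel span with RKHS norm at most $\mu$ and $T_n(f)\le s$, we have $\mathfrak R^{\rm ind}\le\sqrt{sQ/N}+\mu\sqrt{\sum_{i>Q}\hat\lambda_i/N}$ for every $Q$.

If $g_f\in\mathcal G_s$, then $f-f_n^*$ has RKHS norm at most $2$ and $T_n(f-f_n^*)\le s$. Therefore, for $s\ge16r_K$,

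$$
\mathfrak R(\mathcal G_s)\le2\sqrt{sr_K}+4r_K\le\sqrt{16r_Ks}.
$$

Since $r_K\ge1/N$, the problem lies in $\mathcal P_1(L,16r_K)$. Theorem 4.3 and (3.2) give the risk bound.

(ii) Use the line class with $a=A_u$. Choose $k$ and $J$ by (B.9), with $A_u$ in place of $\Gamma$. Then (B.10) holds with the same replacement, $\rho\le1/u$, and

$$
\frac{A_ux}{80u\operatorname{Log}A_u}\le b\le\frac{A_ux}{40u\operatorname{Log}A_u}\le1.
$$

Lemma B.2 with $r=1/u$ gives the lower bound.

After rescaling, the class is $\{\theta z:|\theta|\le1\}$ for a vector $z$ that does not depend on the labels. This is the unit ball of the kernel $K(i,i')=z(i)z(i')$, which has rank one. Finally, $|g_f|=|f-f_n^*|$ pointwise in this construction, so (A1) gives $T_n(f-f_n^*)\le\mathcal L_n(g_f)$. ∎

## Appendix C: Limitations and Future Work

The absolute constants are not optimized, and the results are worst-case statements over $\mathcal P_1$ and $\mathcal P_2$. A particular class may admit a smaller risk. Over $\mathcal P_2$, our lower bound requires $x\ge10\operatorname{Log}A$ and $nr\ge A^3$. Outside this range, (A4) places further limits on large losses, and we have not determined the exact rate. The clipping level of $\tilde f$ uses the Bernstein constant. Adapting to that constant, and finding the exact rates under polynomial moment conditions, are left open.
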